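# Linearly Many Splits are Necessary and Sufficient for Deep Forest to Learn Non-Staircase Boolean Juntas

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Forest (DF) stacks forests and appends the prediction of each layer to the raw features, an operation called prediction concatenation (PreConc). Lyu, He and Zhou analyze two layers on additive models, where the first layer is already consistent, and give an $\mathcal O(1/M^2)$ rate in the number of trees $M$. We ask how much depth can gain when one layer fails. The target is a fixed Boolean function of $k$ among $d\to\infty$ uniform bits, observed with Gaussian noise. If it lacks the merged-staircase property, random forests are known to need superpolynomially many samples. For every such target, we prove that a CART cascade of any depth needs $\Omega(d)$ splits. Two layers reach any fixed positive risk with $\mathcal O(d)$ splits and polynomially many samples, when the first layer is grown on subsamples of size two. For targets without Fourier terms of degree one or two, we also treat two identical layers, with trees of large constant size and a polynomially small subsampling rate. This forest is asymptotically no better than a constant when $M=o(d)$, and it is consistent when $d\ll M\le d^{1+o(1)}$. Even then its first layer only fits noise. The second layer uses that noise to expose the relevant bits.

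## 1 Introduction

A random forest (RF) [1] averages randomized decision trees. The deep forest of Zhou and Feng [2] arranges forests in layers and passes predictions forward as new features. Lyu, He and Zhou [3] study this operation while keeping the CART-split criterion. For additive regression functions, they show that a consistent first layer yields a feature that the second layer prefers to split on. For fully grown trees, under further conditions, they bound the gap between the finite and the infinite two-layer forest by $\mathcal O(\log n/M^2)$. The corresponding bound for RF is $\mathcal O(\log n/M)$ [4].

In that analysis, depth accelerates a method that already works. Remark 1 of [3] suggests that PreConc needs a good first layer, and the conclusion of [3] asks how additivity can be relaxed. We study targets on which a single layer fails. There, the advantage of a second layer is far larger than a change of rate, and it does not need a good first layer. However, no dimension-free polynomial rate in $M$ survives, and further layers can save at most a constant factor in size.

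**Contributions.** We consider fixed Boolean juntas, that is, functions of $k$ coordinates, under the uniform distribution on $\{\pm1\}^d$ with Gaussian noise.

- For every junta without the merged-staircase property, a CART cascade needs $\Omega(d)$ splits to reach small risk, whatever its depth and sample size (Theorem 4).
- Two layers attain this bound. With $M\sim\lambda d$ first-layer trees, each grown on two points, and one second-layer tree of constant size, every junta is learned to risk $ke^{-\lambda}+o(1)$ from polynomially many samples (Theorem 5).
- For juntas without terms of degree one or two, the algorithm of [3] has its threshold at $M\asymp d$. This holds with identical layers, constant-size trees, a polynomially small subsampling rate and $M\le d^{1+o(1)}$ (Theorem 6).

The required size is linear in $d$ for interactions of every fixed order. The order enters only through the constants and the sample size.

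**Organization.** Section 2 reviews earlier work. Sections 3 and 4 define the model and the forests. Section 5 describes the new feature and how CART uses it. Section 6 states the main results, Section 7 gives an example, and Section 8 concludes. Complete proofs are in the supplementary material.

## 2 Related work

CART forests are consistent for additive models [5, 6] and for sparse functions of binary features under submodularity conditions [7]. Tan, Klusowski and Balasubramanian [8] prove that greedy trees and forests need $\exp(\Omega(d))$ samples when the merged-staircase property of Abbe et al. [9] fails. Their coupling follows one path of one tree. Our lower bound applies a coupling of that kind to the whole training run of a cascade.

For deep forests, Arnould et al. [10] bound the risk of a shallow network of centered trees. Lyu et al. [11] show that small cascades can *represent* parities, while trees and forests need exponential size. They note that greedy splitting sees no gain under the uniform distribution, and their experiments use a designed product distribution instead. To our knowledge, the results below are the first to show that a greedily *trained* deep forest learns these targets under the uniform distribution.

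The mechanism is related to *skewing* [12, 13], which deliberately reweights the sample to make hidden variables visible, and to learning under perturbed product distributions [14, 15]. Here neither the distribution nor the split rule is changed, because a split on the new feature supplies the skew. The difference between relevant and irrelevant coordinates resembles the Fourier gap of majority that Barak et al. [16] use for neural networks. We also borrow the truncated-Gaussian description of a selected statistic from post-selection inference [17].

## 3 Setting and notations

**Setting.** The training set consists of $n$ independent copies of $(\boldsymbol x,y)$. The following assumption is in force throughout.

**Assumption 1.** *The input $\boldsymbol x$ has the uniform law $\mu$ on $\{\pm1\}^d$, and $y=f(\boldsymbol x)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The target $f$ is a fixed nonconstant $\{\pm1\}$-valued function of the coordinates in $S=[k]$.*

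The algorithms treat all coordinates symmetrically and do not know $S$. Limits are taken as $d\to\infty$. Constants may depend on $f$, $\sigma$ and the fixed tuning parameters. We write $E_x$ for the average over $\boldsymbol x$, and $\mathbb E,\Pr$ for the training data and randomization. The risk of an estimator $F$ is $R(F)=\mathbb E\,E_x(F-f)^2$.

Let $\chi_U=\prod_{j\in U}x_j$ and $\hat f(U)=E_x[f\chi_U]$. A set $K\subseteq S$ is *hidden* if
$$\hat f(U)=0\ \text{ whenever }|U\cap K|=1,\qquad\text{and}\qquad v_K:=\sum_{U\cap K\ne\emptyset}\hat f(U)^2>0 .$$
The *merged-staircase property* says that the sets $U$ with $\hat f(U)\neq0$ can be ordered so that each adds at most one new coordinate. It fails exactly when a hidden set exists. In one direction, extend such an ordering as far as possible and let $K$ be the coordinates not reached. In the other, the first set that meets a hidden $K$ adds at least two coordinates.

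A *restriction* $\rho=(J,u)$ fixes $x_J=u$ for some $J\subseteq S$. We denote the restricted function by $f_\rho$ and the conditional average by $E_\rho$. If $f_\rho$ is nonconstant, let $r_\rho\geq1$ be the lowest degree of its nonconstant Fourier terms, and put
$$P_\rho(w)=\sum_{|U|=r_\rho}\hat f_\rho(U)\,w_U,\qquad w_U=\prod_{j\in U}w_j,\qquad r^*=\max_\rho r_\rho\le k .$$

**Trees and forests.** A tree with parameters $(a,t)$ draws $a$ training points without replacement. It splits nodes in breadth-first order until it has $t$ leaves or no admissible split remains. A split is *admissible* if both children contain sample points.

Let $\hat\mu$ be the empirical measure of the subsample and $\bar y_A$ its mean response in $A$. CART chooses the admissible split $A=A_1\sqcup A_2$, over all features, that maximizes
$$\hat G=\sqrt{\frac{\hat\mu(A_1)\hat\mu(A_2)}{\hat\mu(A)}}\;\bigl|\bar y_{A_1}-\bar y_{A_2}\bigr| . \tag{1}$$
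This is the square root of the decrease in mean squared residual. Ties between features are broken by independent random priorities attached to the nodes. A leaf $A$ predicts $\bar y_A$. The population gain $G$ is (1) with $\mu$ and $f_A=E_x[f\mid A]$ in place of $\hat\mu$ and $\bar y_A$. A forest with parameters $(M,a,t)$ averages $M$ such trees.

## 4 Deep forest

### 4.1 Cascades of any depth

A *cascade* consists of forests with parameters $(M_l,a_l,t_l)$, $1\le l\le L$, trained in turn on the same training set. Each layer after the first sees the raw coordinates and the prediction of the previous layer. The output $\bar F$ is the prediction of the last layer. The *size* of the cascade is its budget of splits,
$$N=\sum_{l=1}^L M_l(t_l-1).$$

### 4.2 Two-layer deep forests

Fix a real number $\alpha>r^*$ and an integer $t\ge2^{k(k+1)/2}$. Let $a=\lceil d^\alpha\rceil$ and $M\le d^{1+o(1)}$. We study two designs.

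| | First layer | Second layer | Sample size |
|---|---|---|---|
| Design I | $(M,a,t)$ | $(M,a,t)$ | $n\ge(Ma\log d)^2$ |
| Design II | $(M,2,2)$ | $(1,a,t)$ | $n\ge Ma\log^2d$ |

Design I is Algorithm 1 of [3], with all features offered at each node and the standard CART criterion. Design II lets the parameters depend on the layer.

In both designs, $F$ denotes the first-layer forest and
$$h=\frac{F-E_xF}{\sqrt{\operatorname{Var}_xF}}$$
is the standardized new feature, with $h=0$ if $F$ is constant. Replacing $F$ by $h$ does not change the second-layer partitions.

## 5 Properties of prediction concatenation

We first isolate the properties of the new feature that the second layer needs. None of them asks the feature to predict $y$.

**Definition 1 (Skewing feature).** Fix sequences $\kappa=d^{o(1)}\geq1$ and $\eta=o(1)$. Let $h$ have mean zero and variance one. Put $w_j=\hat h(\{j\})$ for $j\in S$, and $b=\max_{j\in S,\,i\notin S}|\hat h(\{i,j\})|$. We call $h$ *skewing* if the following hold.

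- **(S1)** $h$ is a sum of at most $\kappa d$ functions $g_m$ with $\|g_m\|_\infty\le\kappa d^{-1/2}$. Each $g_m$ depends on a set $V_m$ of at most $t$ coordinates, and each coordinate lies in at most $\kappa$ of these sets.
- **(S2)** $|V_m\cap S|\le1$ for all $m$. Among the $m$ with $V_m\cap S\neq\emptyset$, the sets $V_m\setminus S$ are pairwise disjoint.
- **(S3)** For all $V\subseteq[d]$ with $|V|\le k+1$,
$$\int_{\kappa\le|\xi|\le d^{k+4}}\bigl|E_x[\chi_Ve^{\mathrm i\xi h}]\bigr|\,\mathrm d\xi\le d^{-k-4}.$$
- **(S4)** For every nonconstant $f_\rho$ and every $j\in S$,
$$|P_\rho(w)|\ge d^{-r_\rho/2}/\kappa,\qquad b\,|\partial_jP_\rho(w)|\le\eta\,|P_\rho(w)| .$$

For Design I we need one more assumption. It holds, for example, for every parity of at least three bits.

**Assumption 2.** *$\hat f(U)=0$ whenever $|U|\in\{1,2\}$.*

**Proposition 1 (The first layer produces a skewing feature).** *In each of the following cases there are deterministic sequences $\kappa,\eta$ for which the stated bound holds.*

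1. *In Design I, under Assumption 2 and with $M/d\to\infty$, the feature $h$ is skewing with probability $1-o(1)$.*
2. *In Design II, with $M/d\to\lambda\in(0,\infty]$, it is skewing with probability at least $(1-e^{-\lambda})^k-o(1)$.*

*Proof sketch.* The first-layer trees choose their coordinates almost at random, which gives (S1) and (S2). The root contrast of a tree remains a truncated Gaussian after selection, which gives (S3). Once each relevant coordinate is used often enough, the $w_j$ are spread out and avoid the zeros of $P_\rho$, which gives (S4). □

Let $\gamma$ be the standard Gaussian measure and $\mathrm{He}_q$ the monic Hermite polynomials.

**Proposition 2 (Correlations inside an interval of the new feature).** *Let $h$ be skewing and let $\rho=(J,u)$ be a restriction. Let $V=U$ or $V=U\cup\{i\}$, where $U\subseteq S\setminus J$ and $i\notin S$. There is a polynomial $Q_V$ of degree at most $q_0=20(k+4)$ such that, for all intervals $I$,*
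$$E_\rho[\chi_V\mathbb 1(h\in I)]=\int_IQ_V\,\mathrm d\gamma+\mathcal O(d^{-k-2}). \tag{2}$$
*Coefficient by coefficient,*
$$\begin{aligned}Q_U&=w_U\,\mathrm{He}_{|U|}+\mathcal O(d^{-|U|/2-1/4}),\\ Q_{U\cup\{i\}}&=\sum_{j\in U}\hat h(\{i,j\})\,w_{U\setminus\{j\}}\,\mathrm{He}_{|U|}+\mathcal O(d^{-|U|/2-1/4}).\end{aligned} \tag{3}$$
*All bounds are uniform in $h$, $i$ and $I$.*

*Proof sketch.* We condition on the few coordinates that share a summand with $S$. Cumulant bounds control the low frequencies of the remaining sum, and (S3) controls the high frequencies. □

**Proposition 3 (Exact recovery by CART).** *Let $h$ be a fixed skewing feature, and grow a CART on $(\boldsymbol x,h)$ from $a$ independent observations, with $a,t$ as in Section 4.2. For all large $d$, with probability at least $1-d^{-3}$, the target is constant on every leaf. If $f$ has no term of degree one, then on the same event the root is split along $h$.*

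*Proof sketch.* Consider a cell in which $f_\rho$ has lowest degree $r$. The best split on $h$ has gain of order $|P_\rho(w)|=d^{-r/2+o(1)}$, and every irrelevant coordinate has gain of smaller order. Some relevant coordinate has gain of larger order, unless $\mathrm{He}_{r-1}$ integrates to zero over the current interval of $h$. By Rolle's theorem, this exception occurs at most $r-1$ times in a row. □

**Remark 1.** With $V=\emptyset$, Proposition 2 shows that $h$ is asymptotically standard Gaussian given any value of $x_S$. Thus no threshold of $h$ predicts the label. The new feature is useful because conditioning on it makes the raw coordinates slightly dependent.

## 6 Linear size is necessary and sufficient

We begin with the limit on what depth can achieve.

**Theorem 4 (Lower bound at every depth).** *Let $K$ be a hidden set and $d>k$.*

1. *Every cascade of size $N$, with any number of layers and any sample size, satisfies*
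$$R(\bar F)\ge v_K\Bigl(1-\frac{|K|\,N}{d-k+1}\Bigr).$$
2. *(After [8].) Every one-layer forest, of any width and tree size, satisfies*
$$R(F)\ge v_K-C\,\frac{\log^{3/2}(nd)}{d},$$
*where $C$ depends only on $k$ and $\sigma$.*

*Proof sketch.* If all other coordinates of $K$ are banned, a given $j\in K$ is exchangeable with the irrelevant coordinates throughout training. So it is unlikely to be the first coordinate of $K$ that is used. □

Part 2 is a version of the result of [8] for Gaussian noise, included for comparison. The next theorem shows that part 1 has the right order.

**Theorem 5 (Two layers of linear size learn every junta).** *In Design II, let $M/d\to\lambda\in(0,\infty]$. Then*
$$\limsup_{d\to\infty}R(\bar F)\le\operatorname{Var}(f)\bigl(1-(1-e^{-\lambda})^k\bigr)\le ke^{-\lambda}.$$
*If $K$ is a hidden set, then also $\liminf_{d\to\infty}R(\bar F)\ge v_Ke^{-|K|\lambda}$.*

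*Proof sketch.* The subsamples are disjoint with high probability, so Propositions 1 and 3 can be combined. The lower bound comes from the event that the first layer misses $K$. □

**Remark 2.** Fix a target with a hidden set $K$, and fix $0<\varepsilon<v_K$. The least size of a cascade with risk at most $\varepsilon$, over all depths and sample sizes, is $\Theta(d)$. Two layers attain this order with $\lambda=\log(2k/\varepsilon)$ and $n=\lceil d^{r^*+1+\delta}\rceil$, for any fixed $\delta>0$. One layer needs $n\geq\exp(\Omega(d^{2/3}))$ at every size.

The same threshold appears when the first layer receives no special tuning.

**Theorem 6 (Threshold in the number of trees).** *Consider Design I under Assumption 2.*

1. *If $M/d\to0$, then $\liminf R(\bar F)\ge\operatorname{Var}(f)$.*
2. *If $M/d\to\infty$, then $R(\bar F)\to0$, although the first layer has $R(F)\to\operatorname{Var}(f)$. Any given second-layer tree splits its root along the new feature with probability tending to one.*

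*Proof sketch.* Part 1 is Theorem 4 with $K=S$. Part 2 combines Propositions 1 and 3. □

**Remark 3.** The bounds $\mathcal O(\log n/M)$ of [4] and $\mathcal O(\log n/M^2)$ of [3] contain no factor depending on $d$. Theorem 6 excludes every bound of this form for Design I. Take $n=\lceil d^{2\alpha+3}\rceil$, and let $R_M$ be the risk with $M$ trees per layer. Suppose that, for a fixed $q>0$ and some numbers $R_\infty$ and $C_d$,
$$|R_M-R_\infty|\le C_d/M^q\quad\text{for all }M.$$
At $M=\lfloor d/(8kt)\rfloor$, Theorem 4 gives $R_M\ge(3/4-o(1))\operatorname{Var}(f)$. At $M=\lceil d\log d\rceil$, Theorem 6 gives $R_M=o(1)$. Hence $C_d=\Omega(d^q)$, while $\log n=\mathcal O(\log d)$. This limits extensions of Theorem 4 of [3]. It does not address that theorem under its own hypotheses, which include additivity and fully grown trees.

## 7 A worked example

Let $f=x_1x_2x_3$, so that we may take $t=64$ and any $\alpha>3$. At the root, every raw coordinate has population gain zero. For a skewing feature, Lemma 11 below gives the following gains in a cell $\{h\in I\}$ with $I$ fixed.

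| Split | Population gain |
|---|---|
| Any irrelevant coordinate | $o(\lvert w_1w_2w_3\rvert)$ |
| Best threshold on $h$ | $\Theta(\lvert w_1w_2w_3\rvert)=d^{-3/2+o(1)}$ |
| Best relevant coordinate, if $\int_I(s^2-1)\,\mathrm d\gamma(s)\ne0$ | at least $d^{-1-o(1)}$ |

The integral vanishes on $\mathbb R$ and on the two half-lines ending at zero, so one split on $h$ need not be enough. After at most two, CART selects a relevant bit, and the problem becomes a parity of two bits. The sampling error $d^{-\alpha/2+o(1)}$ is too small to change these comparisons.

## 8 Conclusion

For non-staircase Boolean juntas, a second layer reduces the sample size from superpolynomial to polynomial, and it does so with the least number of splits possible at any depth, up to a constant factor. The first layer need not learn anything about the target.

The analysis is asymptotic, with fixed $k$, binary features and Gaussian noise. The upper bounds use constant-size trees and $M\le d^{1+o(1)}$, and identical layers are covered only under Assumption 2. The sample sizes are chosen to make the subsamples disjoint and are not claimed to be optimal. Whether further layers reduce the sample exponent remains open.

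## References

[1] L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.

[2] Z.-H. Zhou and J. Feng. Deep forest. *National Science Review*, 6:74–86, 2019.

[3] S.-H. Lyu, Y.-X. He, and Z.-H. Zhou. Depth is more powerful than width with prediction concatenation in deep forest. In *NeurIPS*, 2022.

[4] E. Scornet. On the asymptotics of random forests. *Journal of Multivariate Analysis*, 146:72–83, 2016.

[5] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43:1716–1741, 2015.

[6] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 2024.

[7] V. Syrgkanis and M. Zampetakis. Estimation and inference with trees and forests in high dimensions. In *COLT*, 2020.

[8] Y. S. Tan, J. M. Klusowski, and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

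[9] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *COLT*, 2022.

[10] L. Arnould, C. Boyer, and E. Scornet. Analyzing the tree-layer structure of deep forests. In *ICML*, 2021.

[11] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. In *ECAI*, 2024. arXiv:2407.05108.

[12] D. Page and S. Ray. Skewing: an efficient alternative to lookahead for decision tree induction. In *IJCAI*, 2003.

[13] L. Hellerstein, B. Rosell, E. Bach, S. Ray, and D. Page. Exploiting product distributions to identify relevant variables of correlation immune functions. *Journal of Machine Learning Research*, 10, 2009.

[14] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

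[15] A. Brutzkus, A. Daniely, and E. Malach. ID3 learns juntas for smoothed product distributions. In *COLT*, 2020.

[16] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. In *NeurIPS*, 2022.

[17] J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44:907–927, 2016.

[18] V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, 2016, Theorems 9.1.7–9.1.8. Restated as Theorem 5 of arXiv:1712.06841.

[19] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005, Section 5.1.

[20] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

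# Supplementary Materials

## A Table of notations

| Sign | Description |
|---|---|
| $S$, $S^c$ | Relevant and irrelevant coordinates |
| $K$, $v_K$ | A hidden set and the Fourier weight that meets it |
| $r_\rho$, $P_\rho$ | Lowest nonconstant degree of $f_\rho$, and its part of that degree |
| $F$, $h$, $\bar F$ | First layer, standardized new feature, final output |
| $G$, $\hat G$ | Population and empirical gain |
| $\gamma$, $\varphi$, $\Phi$ | Standard Gaussian measure, density and distribution function |

## B Proofs

We start with three published inequalities and two general lemmas.

**Lemma 7.**

1. *(Cumulants [18].) Let $X$ be a sum of $m$ real random variables, each bounded by $B$ in absolute value. Suppose they index a graph of maximum degree less than $D$, such that disjoint families with no edge between them are independent. Then the cumulants satisfy $|\mathrm{cum}_q(X)|\le m(2D)^{q-1}q^{q-2}B^q$.*
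2. *(Vapnik–Chervonenkis relative deviations [19].) Suppose a class of sets cuts out at most $\mathcal S$ subsets from any $2a$ points. For $a$ independent observations, with probability at least $1-2\delta$, every set $A$ of the class satisfies*
$$|\hat\mu(A)-\mu(A)|\le2\sqrt{\max\{\hat\mu(A),\mu(A)\}\log(4\mathcal S/\delta)/a}.$$
3. *(Kolmogorov–Rogozin [20].) Let $\mathcal Q(X,\Delta)=\sup_u\Pr(u\le X\le u+\Delta)$. For independent $X_m$ and an absolute constant $C$,*
$$\mathcal Q\Bigl(\sum_mX_m,\Delta\Bigr)\le C\Bigl(\sum_m\bigl(1-\mathcal Q(X_m,\Delta)\bigr)\Bigr)^{-1/2}.$$

**Lemma 8 (Empirical and population gains).** *Fix any function $h$ and draw $a=\lceil d^\alpha\rceil$ independent observations. Call $\{x_J=u,\ h\in I\}$ a cell, where $J\subseteq[d]$, $|J|\le t$ and $I$ is an interval. There are $\tau=\mathcal O(\sqrt{\log d/a})$, not depending on $h$, and an event $\mathcal E$ of probability at least $1-d^{-3}$ on which the following hold.*

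1. *Every cell satisfies $|\sqrt{\hat\mu(A)}-\sqrt{\mu(A)}|\le\tau$. If $\hat\mu(A)>0$, then $\sqrt{\hat\mu(A)}\,|\bar y_A-f_A|\le9\tau$.*
2. *A node with $\sup G>44\tau$ has an admissible split, and the split preferred by CART has $G\ge\sup G-44\tau$.*
3. *The leaves of the tree satisfy $\sum_A\mu(A)(\bar y_A-f_A)^2=\mathcal O(\log^2d/a)$.*

*Proof.* The cells and their intersections with $\{f=1\}$ cut out $d^{\mathcal O(1)}$ subsets from $2a$ points. Lemma 7.2 gives $|\sqrt{\hat\mu}-\sqrt\mu|\le\tau$ on all these sets. Given the inputs, a Gaussian union bound gives $\sqrt{\hat\mu(A)}\,|\bar\epsilon_A|\le\tau$ for all cells, where $\bar\epsilon_A$ is the mean noise in $A$. These inequalities define $\mathcal E$.

On $\mathcal E$, the square roots of $\hat\mu(f=1\mid A)$ and $\mu(f=1\mid A)$ differ by at most $2\tau/\sqrt{\hat\mu(A)}$. So the two means of $f$ on $A$ differ by at most $8\tau/\sqrt{\hat\mu(A)}$. This proves part 1.

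The function $\psi(p,q)=pq/\sqrt{p^2+q^2}$ is at most $\min(p,q)$ and is 1-Lipschitz in each argument. Since
$$G=\psi\bigl(\sqrt{\mu(A_1)},\sqrt{\mu(A_2)}\bigr)\,|f_{A_1}-f_{A_2}|,$$
part 1 gives $|\hat G-G|\le18\tau+4\tau$ for admissible splits. An inadmissible split has $G\le2\tau$. This proves part 2.

Finally, a leaf has $\hat\mu(A)\ge1/a$, so $\mu(A)/\hat\mu(A)\le(1+\tau\sqrt a)^2=\mathcal O(\log d)$. Part 3 now follows from part 1. □

**Lemma 9 (Banned coordinates).** *Let $V\subseteq K\subseteq S$, and suppose $E_x[f\mid x_{(S\setminus K)\cup V}]=E_x[f\mid x_{S\setminus K}]$. Train a cascade a second time, with the same data and randomization, but with splits on $K\setminus V$ banned. The two runs agree until the original run first splits on $K\setminus V$. The law of the banned run is invariant under permutations of $V\cup S^c$.*

*Proof.* A best split that is not banned remains best after the ban, which gives the first claim.

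Because $f$ takes two values, its conditional mean determines its conditional law. Hence the coordinates in $V\cup S^c$ are independent uniform signs, jointly independent of $(x_{S\setminus K},y)$. The banned run reads only these variables. Permuting the columns in $V\cup S^c$, together with their priorities, preserves the law of its input and relabels its splits. □

### B.1 Proof of Proposition 1

Consider the first-layer subsamples together with one second-layer subsample. The probability that two of them overlap is at most $M^2a^2/n$ in Design I and at most $(2M^2+2Ma)/n$ in Design II. Since $M\le a$ for large $d$, in both designs
$$\Pr(\text{overlap})=\mathcal O(1/\log^2d). \tag{4}$$
Given disjoint index sets, the subsamples are independent. So for this proposition we may take the first-layer trees to be independent and identically distributed.

Let $a_1\in\{a,2\}$ be the first-layer subsample size. For a first-layer tree $T$, let $V(T)$ be its set of split coordinates, and put $\tilde T=\sqrt{a_1}\,(T-E_xT)$.

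**Lemma 10 (One first-layer tree).** *In Design I under Assumption 2, and in Design II, the following hold for large $d$.*

1. *Each coordinate lies in $V(T)$ with probability $\mathcal O(1/d)$. With probability $1-\mathcal O(d^{-2})$, we have $|V(T)\cap S|\le1$ and $\|\tilde T\|_\infty\le C_1\sqrt{\log d}$.*
2. *If $\boldsymbol x,\boldsymbol x'$ differ in at least $d/3$ coordinates of $S^c$, then $X=\tilde T(\boldsymbol x)-\tilde T(\boldsymbol x')$ satisfies*
$$|\mathbb Ee^{\mathrm i\xi X}|\le1-c\min(1,\xi^2)/\log^2d\qquad\text{for all }\xi\in\mathbb R .$$
3. *In Design I, for each $j\in S$ and each choice of sign,*
$$\Pr\Bigl(V(T)\cap S=\{j\},\ \pm E_x[x_j\tilde T]\ge\tfrac\sigma3\sqrt{\log d}\Bigr)\ge\frac1{3d}.$$

*Proof.* **Part 1.** In Design II, the two points are distinct with probability $1-2^{-d}$. All admissible splits then tie. So the root coordinate $i$ is uniform and independent of the noise, and
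$$\tilde T=\pm x_i\,(y_1-y_2)/\sqrt2. \tag{5}$$
A Gaussian tail bound gives the claim.

In Design I, the law of $T$ is invariant under permutations of $S^c$, which handles the irrelevant coordinates. By Assumption 2, Lemma 9 applies with $K=S$ and $|V|\in\{1,2\}$. If the first $|V|$ distinct relevant coordinates used by $T$ form the set $V$, then the banned tree uses all of $V$. By exchangeability, this has probability $\mathcal O(d^{-|V|})$.

If $|V(T)\cap S|\le1$, then every leaf has $f_A=E_xf$ and $\mu(A)\ge2^{-t}$. On the event $\mathcal E$ of Lemma 8, taken with $h=0$, it follows that
$$\|T-E_xf\|_\infty=\mathcal O(\tau). \tag{6}$$

**The root statistics in Design I.** Let $e_i\in\mathbb R^a$ be the $i$-th input column, centered and scaled to unit length, with $e_i=0$ for a constant column. Put $Z_i=\langle\boldsymbol y,e_i\rangle$. If the two sides of the split on $i$ have sizes $n_\pm$ and mean responses $\bar y_\pm$, then
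$$Z_i=\sqrt{n_+n_-/a}\,(\bar y_+-\bar y_-),\qquad\hat G=|Z_i|/\sqrt a .$$
Assumption 2 gives $r^*\ge3$, so $a\ge d^3$. By Hoeffding's inequality, with probability $1-o(1)$ no column is constant and $\max_{i\ne i'}|\langle e_i,e_{i'}\rangle|\le1/(2d)$. Call such inputs *regular*. Given regular inputs, $(Z_i)_i$ is a Gaussian vector with variances $\sigma^2$ and covariance matrix at least $\frac{\sigma^2}4\mathrm{Id}$. Denote its means by $m_i$.

**Part 2.** We first show that the law of $X$ dominates a measure of mass $1/4$, supported in $[-\beta,\beta]$ and with density at most $\beta$, where $\beta=C\sqrt{\log d}$.

With probability at least $1/3-o(1)$, the root coordinate separates $\boldsymbol x$ from $\boldsymbol x'$ and $|X|\le2C_1\sqrt{\log d}$. In Design II, the density bound on this event follows from (5).

In Design I, we also require regular inputs and $\max_i|Z_i-m_i|\le2\sigma\sqrt{\log d}$, which costs probability $o(1)$. Fix a separating coordinate $i$. Condition on the inputs, the priorities and $\boldsymbol y-Z_ie_i$. Then $Z_i$ still has law $\mathcal N(m_i,\sigma^2)$, and every other $Z_{i'}$ is an affine function of $Z_i$ with slope less than one in absolute value. So if $i$ wins the root at $Z_i=z$, it also wins on the whole ray from $z$ away from zero. The bound $\varphi(u)/(1-\Phi(u))\le1+|u|$ now shows that, given that $i$ wins, the density of $Z_i$ is at most
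$$\sigma^{-1}\bigl(1+|z-m_i|/\sigma\bigr)=\mathcal O(\sqrt{\log d})$$
in the required range.

Changing $Z_i$ adds a constant to the responses in each child of the root. As long as $i$ wins, this changes no later split. Therefore $X$ is affine in $Z_i$, with slope of absolute value $a/\sqrt{n_+n_-}\ge2$. Averaging over the conditioning and the winning coordinate gives the density bound.

Now let $\xi\neq0$. For a suitable phase $\theta$,
$$1-|\mathbb Ee^{\mathrm i\xi X}|=\mathbb E[1-\cos(\xi X-\theta)].$$
For $0<\delta\le1$, the points $u\in[-\beta,\beta]$ with $\operatorname{dist}(\xi u-\theta,2\pi\mathbb Z)\le\delta$ have total length at most $5\delta\beta/\min(1,|\xi|)$. For $\delta=\min(1,|\xi|)/(40\beta^2)$, they carry at most $1/8$ of mass under the dominated measure. So the expectation is at least $(1-\cos\delta)/8$, which proves part 2.

**Part 3.** Put $u=\frac\sigma2\sqrt{\log d}$. Given regular inputs, $(Z_i)_i$ is distributed as the sum of an $\mathcal N(0,\frac{\sigma^2}4\mathrm{Id})$ vector and an independent vector. Hence
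$$\Pr\Bigl(\max_{i\notin S}|Z_i|<u\Bigr)\le\bigl(2\Phi(\sqrt{\log d})-1\bigr)^{d-k}+o(1)=o(1).$$
Rank the coordinates by $|Z_i|$, breaking ties by priority. The columns in $\{j\}\cup S^c$ are independent, uniform and independent of $\boldsymbol y$. By permutation and sign symmetry,
$$\Pr\bigl(j\text{ ranks first in }\{j\}\cup S^c,\ \pm Z_j\ge u\bigr)=\frac{1-o(1)}{2(d-k+1)}.$$
If this happens and $j$ is not the root, then some $j'\in S$ and $j$ hold the top two places in $\{j,j'\}\cup S^c$. These columns are exchangeable, so this has probability $\mathcal O(d^{-2})$. Discarding $\mathcal E^c$ and $\{|V(T)\cap S|\ge2\}$ costs another $\mathcal O(d^{-2})$.

On the remaining event,
$$E_x[x_j\tilde T]=\sqrt a\sum_{\text{leaves }A}x_j(A)\,\mu(A)\,(\bar y_A-E_xf),$$
where $x_j(A)$ is the value of $x_j$ on $A$. Replace each $\mu(A)$ by $\frac12\hat\mu(A\mid x_j=x_j(A))$. By Lemma 8.1 and (6), the total error is $\mathcal O(\sqrt a\,\tau^2)=o(1)$. The new sum equals $\frac{\sqrt a}2(\bar y_+-\bar y_-)=(1+o(1))Z_j$. This proves part 3. □

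*Proof of Proposition 1.* Put $H=\sum_{m\le M}\tilde T_m$ and $s^2=E_xH^2$. Then $h=H/s$, and we take $g_m=\tilde T_m/s$ and $V_m=V(T_m)$.

**Conditions (S1)–(S3).** By Lemma 10.1, a union bound and a Chernoff bound, the following hold with probability $1-o(1)$:

- every tree has $|V_m\cap S|\le1$ and $\|\tilde T_m\|_\infty\le C_1\sqrt{\log d}$;
- every coordinate lies in $\mathcal O(M/d+\log d)=d^{o(1)}$ of the sets $V_m$.

Given the sets $V_m\cap S$ and the sizes $|V_m|$, the sets $V_m\setminus S$ are independent uniform subsets of $S^c$. So those belonging to trees that touch $S$ intersect with probability at most $d^{-1+o(1)}$. This proves (S2). Summands with disjoint $V_m$ are orthogonal, so we also have $s^2\le d^{1+o(1)}$.

Two independent inputs differ in at least $d/3$ coordinates of $S^c$, except with probability $e^{-cd}$. Let $\xi_0=d^{-1/2}\log^2d$. Since $M=\Omega(d)$, Lemma 10.2 gives, for every $V$ and $|\xi|\ge\xi_0$,
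$$\mathbb E\bigl|E_x[\chi_Ve^{\mathrm i\xi H}]\bigr|^2\le E_{x,x'}\bigl|\mathbb Ee^{\mathrm i\xi(\tilde T(\boldsymbol x)-\tilde T(\boldsymbol x'))}\bigr|^M\le e^{-cd}+e^{-c'\log^2d}.$$
By Markov's inequality and a union bound, with probability $1-o(1)$ we have $|E_xe^{\mathrm i\xi_0H}|\le1/2$ and
$$\int_{\xi_0\le|\xi|\le d^{k+4}}\bigl|E_x[\chi_Ve^{\mathrm i\xi H}]\bigr|\,\mathrm d\xi\le d^{-k-5}\qquad\text{for all }|V|\le k+1 .$$
Since $|E_xe^{\mathrm i\xi_0H}|\ge1-\xi_0^2s^2/2$, we get $s\ge1/\xi_0$. Thus $s=d^{1/2+o(1)}$, and (S1) follows. Rescaling the integral by $s$ gives (S3), once $\kappa\ge s\xi_0$.

**Condition (S4).** Condition only on the sets $V_m\cap S$, and suppose each has at most one element. The variables $W_j=\hat H(\{j\})=sw_j$, $j\in S$, are then independent. Each $W_j$ is a sum of $N_j$ independent terms, where $N_j$ counts the trees that use $j$. We claim that
$$\sup_u\Pr(|W_j-u|\le\Delta)=o(1)\qquad\text{for all }j\in S, \tag{7}$$
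with the following choices of $\Delta$ and of the conditioning event.

In Design I, Lemma 10.3 gives $\min_jN_j\ge M/(2d)$ with probability $1-o(1)$. By parts 1 and 3 of that lemma, each term of $W_j$ exceeds $\frac\sigma3\sqrt{\log d}$ in either direction with conditional probability bounded below. Lemma 7.3 gives $\mathcal Q(W_j,\frac\sigma3\sqrt{\log d})=\mathcal O(\sqrt{d/M})$. So (7) holds with $\Delta=(M/d)^{1/4}\sqrt{\log d}$.

In Design II, $\min_jN_j\ge1$ with probability $(1-e^{-\lambda})^k+o(1)$. By (5), each $W_j$ then has density at most $1/(\sigma\sqrt{2\pi})$. So (7) holds with $\Delta=1/\log d$.

A multilinear polynomial $P$ is affine in $W_j$, with slope $\partial_jP(W)$ independent of $W_j$. Hence (7) gives
$$|P(W)|\ge\Delta\,|\partial_jP(W)|$$
with probability $1-o(1)$. Apply this to every $j\in S$, every $P_\rho$ and all their partial derivatives, which form a finite family. Differentiating successively along a monomial of $P_\rho$ gives
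$$|P_\rho(w)|\ge c\,(\Delta/s)^{r_\rho}\geq d^{-r_\rho/2-o(1)}.$$
We also get $b\,|\partial_jP_\rho(w)|\le(bs/\Delta)\,|P_\rho(w)|$. In Design II, $b=0$. In Design I, (S2) puts each pair $\{i,j\}$ with $i\notin S$, $j\in S$ in at most one $V_m$. So $bs\le C_1\sqrt{\log d}=o(\Delta)$. This proves (S4). □

### B.2 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Define the entire function and the polynomial
$$\Psi(\zeta)=e^{-\zeta^2/2}E_\rho[\chi_Ve^{\zeta h}]=\sum_{q\ge0}c_q\zeta^q,\qquad Q_V=\sum_{q\le q_0}c_q\mathrm{He}_q .$$

**Step 1: the coefficients.** Write $z=x_{S^c}$. By (S1) and (S2),
$$h=h_0(z)+\sum_{j\in S}x_jh_j(z),\qquad\|h_j\|_\infty\le\kappa^2d^{-1/2}\quad(j\in S),$$
and the $h_j$, $j\in S$, depend on pairwise disjoint sets of coordinates. Let $B$ be the union of these sets and $V\setminus S$. Then $|B|\le kt\kappa+1$.

Fix $z_B$. The resulting function $h_0$ is obtained from $h$ by altering only $d^{o(1)}$ summands, so it differs from $h$ by at most $d^{-1/2+o(1)}$ in supremum norm. Its mean and variance are therefore within $d^{-1/2+o(1)}$ of $0$ and $1$. Join two summands when their sets $V_m$ intersect. Lemma 7.1 and the bound $q^{q-2}\le e^qq!$ give
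$$|\mathrm{cum}_q(h_0\mid z_B)|/q!\le\kappa d\,(2et\kappa^2d^{-1/2})^q .$$
Summing the cumulant series, we obtain, uniformly for complex $|\zeta|\le d^{1/10}$,
$$E_x[e^{\zeta h_0}\mid z_B]=e^{\zeta^2/2}\Bigl(1+\mathcal O\bigl((1+|\zeta|)^3d^{-1/2+o(1)}\bigr)\Bigr).$$
Averaging over the free relevant coordinates gives
$$E_\rho[\chi_Ue^{\zeta h}\mid z]=e^{\zeta h_0}\prod_{j\in U}\sinh(\zeta h_j)\prod_{j\in J}e^{\zeta u_jh_j}\prod_{j\in S\setminus(U\cup J)}\cosh(\zeta h_j).$$
The three products depend only on $z_B$. Combining the last two displays,
$$\Psi(\zeta)=\zeta^{|U|}E_x\Bigl[\chi_{V\setminus S}\prod_{j\in U}h_j\Bigr]+\mathcal O\bigl(|\zeta|^{|U|}(1+|\zeta|)^3d^{-(|U|+1)/2+o(1)}\bigr).$$
The $h_j$ are independent with means $w_j$, and at most one of them depends on $x_i$. So the expectation equals $w_U$ if $V=U$, and it equals $\sum_{j\in U}\hat h(\{i,j\})w_{U\setminus\{j\}}$ if $V=U\cup\{i\}$. Cauchy's estimate on $|\zeta|=1$ now gives (3). On $|\zeta|=d^{1/10}$ we have $\Psi=\mathcal O(1)$, so
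$$|c_q|\le Cd^{-q/10}\qquad\text{for all }q. \tag{8}$$

**Step 2: Fourier inversion.** Consider the signed measure
$$\nu(I)=E_\rho[\chi_V\mathbb 1(h\in I)]-\int_IQ_V\,\mathrm d\gamma.$$
It has bounded total variation. Since $\int e^{\zeta s}\mathrm{He}_q(s)\,\mathrm d\gamma(s)=\zeta^qe^{\zeta^2/2}$, its Fourier transform is
$$\hat\nu(\xi)=e^{-\xi^2/2}\sum_{q>q_0}c_q(\mathrm i\xi)^q.$$
By (8), this is $\mathcal O(e^{-\xi^2/2}d^{-k-4})$ for $|\xi|\le d^{1/20}$. For larger $|\xi|$, the transform of $Q_V\,\mathrm d\gamma$ has Gaussian decay. The other part of $\nu$ is controlled by (S3), after expanding $E_\rho[\,\cdot\,]=E_x[\,\cdot\prod_{j\in J}(1+u_jx_j)]$. Hence
$$\int_{|\xi|\le d^{k+4}}|\hat\nu(\xi)|\,\mathrm d\xi=\mathcal O(d^{-k-4}).$$

Let $\delta=d^{-k-3}$. By Fourier inversion, $\nu*\mathcal N(0,\delta^2)$ has density $\mathcal O(d^{-k-4})$. Its variation outside $[-d,d]$ is smaller than any power of $d$, because $|h|\le\kappa^2\sqrt d$. So it gives mass $\mathcal O(d^{-k-3})$ to every interval.

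It remains to remove the smoothing. Let $\omega$ be an independent standard Gaussian. The case $V=\emptyset$ shows that $h+\delta\omega$ has bounded density under $E_\rho$. If $|\omega|\le d$ and exactly one of $h$ and $h+\delta\omega$ lies in $I$, then $h+\delta\omega$ is within $d\delta$ of an endpoint of $I$. This has probability $\mathcal O(d^{-k-2})$. The measure $Q_V\,\mathrm d\gamma$ has bounded density, so smoothing changes its value on $I$ by $\mathcal O(\delta)$. This proves (2). □

**Lemma 11 (Gains in one node).** *Let $h=h_d$ be a sequence of skewing features. Fix $\rho=(J,u)$ with $f_\rho$ nonconstant, and write $r=r_\rho$ and $P=P_\rho(w)$. Let $I_d$ be intervals whose endpoints converge to $\theta_-<\theta_+$ in $[-\infty,\infty]$, and put $I=(\theta_-,\theta_+)$. In the cell $A=\{x_J=u,\ h\in I_d\}$, the following hold.*

1. *Splits on $i\notin S$ have $G=o(|P|)$, uniformly in $i$.*
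2. *If $\int_I\mathrm{He}_{r-1}\,\mathrm d\gamma\ne0$, then the best split on $S\setminus J$ has $G/|P|\to\infty$.*
3. *For thresholds on $h$ that converge to $\theta\in I$, the ratio $G/|P|$ has a finite limit. This limit is positive for some $\theta\in I$.*
4. *For thresholds on $h$ that converge to $\theta_-$ or $\theta_+$, we have $G=o(|P|)$.*

*Proof.* Put $g=f_\rho-E_\rho f$. For a set $A'$, write $p(A')=E_\rho\mathbb 1_{A'}$ and $m(A')=E_\rho[g\mathbb 1_{A'}]$. With $p_1,p_2,m_1,m_2$ denoting the values on the two children,
$$G=2^{-|J|/2}\,\frac{|m_1p_2-m_2p_1|}{\sqrt{p_1p_2(p_1+p_2)}}. \tag{9}$$
By (S1), all $|w_j|$ and $b$ are at most $d^{-1/2+o(1)}$. So Proposition 2 and (S4) give, for all intervals $I'$,
$$m(h\in I')=P\int_{I'}(\mathrm{He}_r+e_d)\,\mathrm d\gamma+\mathcal O(d^{-k-2}), \tag{10}$$
where $e_d$ is a polynomial of degree at most $q_0$ whose coefficients tend to zero. Also $Q_\emptyset=1+o(1)$ uniformly on $[-\log d,\log d]$, and the Gaussian tail beyond this range is negligible. Hence
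$$p(h\in I')=(1+o(1))\,\gamma(I')+\mathcal O(d^{-k-2}). \tag{11}$$

**Raw coordinates.** For $i\notin J$, put $p'=E_\rho[x_i\mathbb 1_A]$ and $m'=E_\rho[gx_i\mathbb 1_A]$. Then (9) becomes
$$G=2^{-|J|/2}\,\frac{|m'p(A)-m(A)p'|}{\sqrt{p(A)\,(p(A)^2-p'^2)}}.$$
Here $p(A)\to\gamma(I)>0$ and $m(A)=\mathcal O(|P|)$, and $p'=o(1)$ uniformly in $i$ by Proposition 2. Therefore $G=\Theta(|m'|)+o(|P|)$.

For $i\notin S$, Proposition 2 and (S4) give
$$|m'|\le Cb\max_j|\partial_jP_\rho(w)|+\mathcal O(d^{-r/2-1/4})=o(|P|).$$
This proves part 1.

For $j\in S\setminus J$, the Fourier terms of $gx_j$ have degree at least $r-1$, and those of degree $r-1$ form $\partial_jP_\rho$. So
$$m'=\partial_jP_\rho(w)\int_{I_d}\mathrm{He}_{r-1}\,\mathrm d\gamma+\mathcal O(d^{-(r-1)/2-1/4}).$$
By Euler's identity, $\sum_jw_j\partial_jP_\rho(w)=rP$. Hence some $j\in S\setminus J$ has
$$|\partial_jP_\rho(w)|\ge d^{1/2-o(1)}|P|\ge d^{-(r-1)/2-o(1)}.$$
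This proves part 2.

**The new feature.** For $\theta\in I$, equations (9)–(11) show that $G/|P|$ converges. The limit is zero only if $\mathrm{He}_r$ has the same $\gamma$-mean on $(\theta_-,\theta)$ as on $I$. If this held for all $\theta\in I$, then $\mathrm{He}_r$ would be constant on $I$, which is false. This proves part 3.

For part 4, let $I_1$ be the child interval with $\gamma(I_1)\to0$. If $\gamma(I_1)<d^{-k-1}$, then (11) gives
$$G\le2\sqrt{p_1}=\mathcal O(d^{-(k+1)/2})=o(|P|).$$
Otherwise $p_1\sim\gamma(I_1)$, and Hölder's inequality in (10) gives $|m_1|\le C|P|\,\gamma(I_1)^{3/4}+\mathcal O(d^{-k-2})$. Since $p_2\to\gamma(I)$ and $m_2=\mathcal O(|P|)$,
$$G\le\frac{|m_1|}{\sqrt{p_1}}+\frac{|m_2|\sqrt{p_1}}{p_2}=o(|P|).\qquad\square$$

*Proof of Proposition 3.* We show that, for large $d$, the conclusion holds for every skewing $h$ and every sample in the event $\mathcal E$ of Lemma 8. Since $\alpha>r^*$, condition (S4) gives $\tau=o(|P_\rho(w)|)$ for every nonconstant $f_\rho$.

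Suppose that for infinitely many $d$ there are such a feature and sample, and a leaf on which $f$ is not constant. Follow the path to this leaf for at most $D=k(k+1)/2$ steps. Record the direction of each step, and whether it splits on $h$, on $S^c$, or on a particular $j\in S$. Pass to a subsequence along which this record is constant and all thresholds converge in $[-\infty,\infty]$.

We claim that every node of this path has the form in Lemma 11. This is true of the root. Suppose it is true of a node at depth less than $D$. By part 3 of that lemma, $\sup G\ge c|P|$ for large $d$. By Lemma 8.2, the node has an admissible split. It is indeed split, because $t\ge2^D$ and the order is breadth-first. The chosen split has $G\ge\sup G-o(|P|)$. By parts 1 and 4 of Lemma 11, it either fixes a new coordinate of $S$, or cuts $h$ at a threshold whose limit lies strictly inside $I$. In both cases the child has the required form. In particular, the path does not stop before depth $D$.

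If the split is on $h$, then parts 2 and 3 of Lemma 11 force
$$0=\int_I\mathrm{He}_{r-1}\,\mathrm d\gamma=(-1)^{r-1}\bigl(\Phi^{(r-1)}(\theta_+)-\Phi^{(r-1)}(\theta_-)\bigr).$$
Consider $q\geq1$ consecutive splits on $h$. The restriction, and hence $r$, stays the same during these steps. The $q$ limit intervals being split are strictly nested, and consecutive ones share an endpoint. So they have $q+1$ distinct endpoints in $[-\infty,\infty]$, and $\Phi^{(r-1)}$ takes the same value at all of them. By Rolle's theorem, $\Phi^{(r)}=\pm\mathrm{He}_{r-1}\varphi$ has $q$ distinct real zeros. Therefore
$$q\le r-1\le k-|J|-1.$$

Thus a new relevant coordinate is fixed within $k-|J|$ steps. After at most $k+(k-1)+\dots+1=D$ steps, all of $S$ is fixed. This contradicts the choice of the path.

Finally, if $f$ has no term of degree one, every raw split of the root has $G=0$. By Lemmas 8.2 and 11.3, the root is then split along $h$. □

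### B.3 Proof of Theorem 4

**Part 1.** Since $K$ is hidden, Lemma 9 applies with $V=\{j\}$ for each $j\in K$. Order all splits of the cascade as they are made. If the first split on $K$ uses $j$, then the run that bans $K\setminus\{j\}$ also uses $j$. That run uses at most $N$ raw coordinates, and its law is symmetric in the $d-k+1$ coordinates of $\{j\}\cup S^c$. So it uses $j$ with probability at most $N/(d-k+1)$.

Summing over $j$, with probability at least $1-|K|N/(d-k+1)$ no split uses $K$. By induction over the layers, the output then does not depend on $x_K$. By Parseval's identity, its squared error is at least $v_K$.

**Part 2.** Let $T$ be one tree and $\boldsymbol x$ an independent query. Let $\mathcal A$ be the event that the path of $\boldsymbol x$ uses a coordinate of $K$. Growing the tree fully can only enlarge $\mathcal A$.

In a fully grown tree, the split of a node depends only on its sample points and priorities. So if $j$ is the first coordinate of $K$ on the path, then $j$ also lies on the path in the fully grown tree that bans $K\setminus\{j\}$. In that tree a leaf at depth $q$ has mass $2^{-q}$. The mean path length is therefore the entropy of the leaf, which is at most $\log_2n$. By the symmetry in Lemma 9,
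$$\Pr(\mathcal A)\le\frac{k\log_2n}{d-k+1}.$$

Put $g=f-E_x[f\mid x_{S\setminus K}]$. Then $|g|\le2$ and $E_x[fg]=E_xg^2=v_K$. Moreover, $g$ has mean zero on every leaf whose path avoids $K$. Let $Y=\max_i|y_i|$ and $u=1+\sigma\sqrt{2\log(nd)}$. Then $|T|\le Y$ and $\mathbb E(Y-u)_+\le\sigma/d$, so
$$\mathbb E\,E_x[Tg]\le2u\Pr(\mathcal A)+2\sigma/d\le C\log^{3/2}(nd)/d.$$
By linearity, the same bound holds for the forest $F$. The claim follows from
$$E_x(F-f)^2\ge2E_x[(f-F)g]-E_xg^2=v_K-2E_x[Fg].\qquad\square$$

### B.4 Proofs of Theorems 5 and 6

**A common upper bound.** By Jensen's inequality, $R(\bar F)$ is at most the risk of one second-layer tree $T$. The squared error of $T$ is at most $(1+\max|y_i|)^2$, where the maximum is over its subsample. This quantity has mean $\mathcal O(\log d)$ and second moment $\mathcal O(\log^2d)$.

The subsample indices are independent of the data. So by (4), overlapping subsamples contribute $o(1)$ to the risk. Given disjoint subsamples, $h$ is independent of the subsample of $T$, and Lemma 8 applies conditionally on $h$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ also contributes $o(1)$. On $\mathcal E$,
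$$E_x(T-f)^2=\sum_{\text{leaves }A}\mu(A)(\bar y_A-f_A)^2+\sum_{\text{leaves }A}\mu(A)\operatorname{Var}(f\mid A).$$
The first sum is $o(1)$ by Lemma 8.3. The second is at most $\operatorname{Var}(f)$, and by the proof of Proposition 3 it vanishes when $h$ is skewing. Hence
$$R(\bar F)\le\operatorname{Var}(f)\,\Pr(h\text{ is not skewing})+o(1). \tag{12}$$

*Proof of Theorem 5.* The upper bound follows from (12), Proposition 1.2 and $\operatorname{Var}(f)\le1$.

For the lower bound we may assume $\lambda<\infty$ and, by (4), that the subsamples are disjoint. Except with probability $o(1)$, the first layer makes $M$ independent uniform choices of a coordinate. So with probability $e^{-|K|\lambda}+o(1)$, it avoids $K$ and leaves a set $O\subseteq S^c$ of at least $e^{-\lambda}d/2$ coordinates unused.

Condition on such a first layer. Then $h$ is a fixed function that depends on neither $x_K$ nor $x_O$. For $j\in K$, the argument of Lemma 9 shows that the second-layer tree that bans $K\setminus\{j\}$ is symmetric in $\{j\}\cup O$. So the original second-layer tree uses $K$ with probability at most $kt/|O|=o(1)$. When it does not, its squared error is at least $v_K$. □

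*Proof of Theorem 6.* Under Assumption 2, the set $S$ is hidden and $v_S=\operatorname{Var}(f)$. If $M=o(d)$, then $N\le2Mt=o(d)$, and Theorem 4.1 gives part 1.

If $M/d\to\infty$, then (12) and Proposition 1.1 give $R(\bar F)\to0$. The statement about the root follows from (4) and Propositions 1.1 and 3.

Finally, a first-layer tree $T$ satisfies (6) except with probability $\mathcal O(d^{-2})$. The moment bound above then gives $\mathbb E\,E_x(T-E_xf)^2\to0$. By Jensen's inequality the same holds for $F$, and therefore $R(F)\to\operatorname{Var}(f)$. □
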